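# Disorder at the Spectral Threshold: Overlap and Relaxation Bounds of Optimal Order for a Given Ising Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

For an Ising system on $N$ spins with a given coupling matrix $J$, spectral guarantees of disorder and of fast Gibbs sampling deteriorate as the inverse temperature $\beta$ approaches $1/\gamma(J)$, where $\gamma(J)=\lambda_{\max}-\lambda_{\min}$. We give bounds that are uniform up to and including this threshold. At zero field, for every $J$, $\beta$ and $N$, the mean squared overlap of two replicas is at most a universal constant times $1/N+(\beta\gamma(J)-1)_+^2$. The Curie–Weiss coupling attains this order whenever $\beta\gamma(J)\le2$. For $\beta\gamma(J)\le1$ and any field, the overlap has Gaussian tails on the scale $N^{-1/2}$. In the same range we determine the covariance and the relaxation time of each individual system up to universal factors. The covariance is comparable to $(X^{-1}-\beta J)^{-1}$, where the diagonal matrix $X$ holds the average responses of the spins to their local fields. The relaxation time is comparable to one plus the largest eigenvalue of the covariance. The main tool is a Brascamp–Lieb inequality, for the log-concave measures associated with these systems, in which the Hessian is replaced by its mean.

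## 1 Introduction

A trained network comes with one particular coupling matrix, and one would like to read its phase and its sampling time from that matrix. Anonymous (2026) poses this problem for the measure

$$\mu(x)\propto\exp\Big(\tfrac\beta2x^\top Jx+h^\top x\Big),\qquad x\in\{\pm1\}^N,\tag{1}$$

at $h=0$, with the overlap $q$ of two independent samples as order parameter. Using Eldan et al. (2022), that paper bounds both $N\,\mathbb E[q^2]$ and the relaxation time of Gibbs sampling by $1/(1-\beta\gamma(J))$. It proves $\mathbb E[q^2]\ge c(\beta\lambda_{\max}-1)^2$ above the transition of one delocalized pattern with a small bulk. It also proposes, by a Gaussian approximation, to correct the spectrum by the average response of the spins.

The upper bounds diverge at $\beta\gamma(J)=1$. At that point the relaxation time is at most $\sqrt N$ up to logarithms (Chen et al., 2025), and the same bound on $N\,\mathbb E[q^2]$ follows. The Curie–Weiss system does relax this slowly, so a worst-case bound on the relaxation time cannot show that the system is still disordered. Nor does it say how slow a given system is.

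Our results are the following. All constants are universal, and no delocalization is assumed.

- **Order parameter.** At zero field and every temperature,
$$\mathbb E[q^2]\le K\Big(\frac1N+(\beta\gamma(J)-1)_+^2\Big).$$
This order is attained for $\beta\gamma(J)\le2$ (Theorem 3.2 and Corollary 3.3). Thus every system is disordered at the spectral threshold, and no coupling orders faster than Curie–Weiss by more than a constant factor. For $\beta\gamma(J)\le1$ and any field, $q$ has Gaussian tails on the scale $N^{-1/2}$ (Theorem 3.1).
- **Covariance and relaxation.** For $\beta\gamma(J)\le1$ and any field, the response-corrected coupling gives the whole covariance matrix and the relaxation time up to constant factors. In particular, some linear observable is, up to a constant factor, the slowest observable of the chain (Theorem 4.2).
- **Averaged curvature.** Both results rest on a Poincaré inequality for a class of log-concave measures whose curvature may vanish. The inverse of the *mean* Hessian controls all variances (Theorem 4.1).

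## 2 Setting

The coupling $J$ is symmetric with zero diagonal and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and $\gamma(J)=\lambda_1-\lambda_N$. We write $\bar m$ and $C$ for the mean and covariance of (1). The overlap of independent samples $x,x'$ is $q=x^\top x'/N$. At zero field, $\mathbb E[q]=0$ and $\mathbb E[q^2]=\|C\|_F^2/N^2$. Following Anonymous (2026), *disorder* means a bound on $N\,\mathbb E[q^2]$ that does not depend on $N$.

Gibbs sampling resamples each spin at rate one from its conditional law. Its Dirichlet form and relaxation time are

$$\mathcal E(f)=\sum_i\mathbb E\big[\operatorname{Var}(f\mid x_{\setminus i})\big],\qquad t_{\rm rel}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}f}{\mathcal E(f)}.$$

The local field and the *average response* of spin $i$ are

$$\ell_i=h_i+\beta(Jx)_i,\qquad\chi_i=\mathbb E[1-\tanh^2\ell_i],\qquad X=\operatorname{diag}(\chi_i).$$

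We use the spectral condition in its closed form, with a free diagonal:

$$0\preceq A\preceq I\quad\text{for some matrix }A=\beta J+\operatorname{diag}(\alpha_1,\dots,\alpha_N).\tag{S}$$

It holds when $\beta\gamma(J)\le1$, with $\alpha_i=-\beta\lambda_N$. It also holds for the binary layer of a restricted Boltzmann machine (RBM) with standard Gaussian hidden units and weights $\|W\|_{\rm op}\le1$, where $A=WW^\top$.

The letters $K$ and $c$ denote positive universal constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Kb$, using the semidefinite order for matrices.

## 3 The order parameter

All proofs are in Appendix A.

**Theorem 3.1 (Disorder up to and including the threshold).** *Assume (S). For every field $h$ and every $u\ge0$,*

$$\|C\|_F^2\le KN,\qquad\mathbb P\big(|q-\mathbb Eq|\ge u\big)\le2e^{-cNu^2}.$$

*In particular, $1\le N\,\mathbb E[q^2]\le K$ at zero field.*

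The overlap therefore obeys a bound of the same form as for independent spins, although the total magnetization can fluctuate on the scale $N^{3/4}$. The Gaussian tail lets us go beyond (S). For a symmetric matrix $B$, write $B=B_+-B_-$ for its decomposition into positive and negative parts.

**Theorem 3.2 (Every temperature).** *Let $h=0$, let $J$ and $\beta$ be arbitrary, and let $B$ be $\beta J$ plus any diagonal matrix. Then*

$$\mathbb E[q^2]\le K\Big(\frac{1+\operatorname{tr}B_-}{N}+\big(\lambda_{\max}(B)-1\big)_+^2\Big).$$

**Corollary 3.3 (The largest order parameter).** *At zero field, for every $N\ge2$ and $\theta>0$,*

$$\sup_{J:\ \beta\gamma(J)=\theta}\mathbb E[q^2]\ \asymp\ \frac1N+\min\{1,(\theta-1)_+^2\}.$$

Disorder thus holds for all couplings throughout the window $\beta\gamma(J)\le1+O(N^{-1/2})$, and in no wider one.

### 3.1 Bipartite couplings and random bulks

**Corollary 3.4 (Several patterns).** *Let $h=0$ and $J=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, where $W$ has singular values $\mu_1\ge\mu_2\ge\cdots$, extended by zeros. For every integer $r\ge0$,*

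$$\mathbb E[q^2]\le K\Big(\frac{1+r}N+\big(\beta(\mu_1+\mu_{r+1})-1\big)_+^2\Big).$$

A binary RBM without biases and with a bounded number of arbitrary patterns is therefore disordered for all $\beta\le1/\mu_1$, the critical point included.

A chosen perturbation of any fixed operator norm can order a system at the threshold. A small random perturbation typically does not.

**Corollary 3.5 (Random bulk).** *Assume (S) and $h=0$. Add $b\,g_{ij}/\sqrt N$ to $\beta J_{ij}=\beta J_{ji}$ for $i<j$, with independent standard Gaussians $g_{ij}$. There is a universal $b_0>0$ such that, for each $0\le b\le b_0$, the perturbed system satisfies $N\,\mathbb E[q^2]\le K$ with probability at least $0.99$.*

## 4 Relaxation times

Under (S), the measure $\mu$ is a mixture of product measures with a log-concave mixing law (Bauerschmidt & Bodineau, 2019). Let

$$\psi(y)=y^2/2-\log\cosh y,\qquad\psi''(y)=\tanh^2y.$$

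The mixing law has the form $\nu\propto e^{-V}$ on $\mathbb R^d$, where

$$V(z)=\tfrac12z^\top\Omega z+b^\top z+\sum_{i=1}^N\psi(y_i),\qquad y_i=h_i+a_i^\top z.\tag{2}$$

At the threshold $\Omega$ is singular, and the curvature contributed by spin $i$ vanishes on the hyperplane $y_i=0$.

**Theorem 4.1 (Averaged Hessian).** *Let $V$ be as in (2), with $\Omega\succeq0$ and $\Omega+\sum_ia_ia_i^\top\succ0$. Put*

$$s_i=\mathbb E_\nu[\tanh^2y_i],\qquad M=\mathbb E_\nu[\nabla^2V]=\Omega+\sum_is_ia_ia_i^\top.$$

*Then $M\succ0$, $a_i^\top M^{-1}a_i\le Ks_i$ for all $i$, and every smooth $f$ with bounded gradient satisfies*

$$\mathbb E_\nu[\nabla f]^\top M^{-1}\mathbb E_\nu[\nabla f]\ \le\ \operatorname{Var}_\nu f\ \le\ K\,\mathbb E_\nu\big[\nabla f^\top M^{-1}\nabla f\big].\tag{3}$$

The left inequality is the Cramér–Rao bound. The right one is our contribution. The Brascamp–Lieb inequality has $(\nabla^2V)^{-1}$ in place of $M^{-1}$, and its right side is infinite already for $V=\psi$ and $f(z)=z$.

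*Proof sketch.* Normalize $M=I$ and let $\lambda$ be the spectral gap of the diffusion associated with $\nu$. Bochner's identity reduces the problem to the ground state of a Schrödinger operator with the single potential $U=\tanh^2(y_i)/s_i$. One would like to bound $\lambda$ below by the harmonic mean of $U$, but that mean is zero. A one-dimensional uncertainty inequality shows that the ground state cannot concentrate at $y_i=0$, except where the curvature across this hyperplane is large. This lets us replace $U$ by a strictly positive potential whose harmonic mean is at least $c\lambda^{3/4}$. Hence $\lambda\ge c\lambda^{3/4}$, and $\lambda$ is bounded below. □

Let $\vartheta_1\ge\dots\ge\vartheta_N$ be the eigenvalues of the *response-corrected coupling* $\beta X^{1/2}JX^{1/2}$.

**Theorem 4.2 (Covariance and relaxation time).** *Assume (S), with any field $h$. Then $\vartheta_1<1$, and*

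(i) $C\asymp(X^{-1}-\beta J)^{-1}$;

(ii) $t_{\rm rel}\asymp\dfrac1{1-\vartheta_1}\asymp1+\|C\|_{\rm op}$.

If $w_k$ is a unit eigenvector for $\vartheta_k$, part (i) says that $w_k^\top X^{-1/2}x$ has variance comparable to $1/(1-\vartheta_k)$.

For a bipartite coupling whose responses equal $\chi_\sigma$ and $\chi_\tau$ on the two blocks, the nonzero $\vartheta_k$ are $\pm\beta\mu_k\sqrt{\chi_\sigma\chi_\tau}$. This is the correction proposed in Remark 4.5 of Anonymous (2026). Theorem 4.2 proves its site-by-site form, up to constants, for the variances and the slowest time scale under (S). For a binary RBM, (S) reaches only $\beta=1/(2\mu_1)$. With Gaussian hidden units it reaches $\|W\|_{\rm op}=1$.

### 4.1 Homogeneous couplings

When all sites are equivalent, the response can be eliminated and the spectrum alone gives the answer.

**Corollary 4.3.** *Let $h=0$ and $\beta\gamma(J)\le1$, and let $J\ne0$ be invariant under a transitive group of permutations of the sites. Put $A=\beta(J-\lambda_NI)$, with eigenvalues $\theta_1\ge\dots\ge\theta_N$. Let $s_*>0$ be the unique solution of*

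$$s_*=\frac1N\sum_{k=1}^N\frac{\theta_k}{1-\theta_k+s_*}.$$

*Then $C\asymp((1+s_*)I-A)^{-1}$ and $t_{\rm rel}\asymp1/(1-\beta\gamma(J)+s_*)$.*

For example, if $A$ is any circulant projection of rank $1\le r<N$, then $s_*=\sqrt{r/N}$ and $t_{\rm rel}\asymp\sqrt{N/r}$.

## 5 Related work

**Sampling under spectral conditions.** Bauerschmidt & Bodineau (2019) and Eldan et al. (2022) prove functional inequalities for $\beta\gamma(J)<1$. We use the decomposition of the former. Chen et al. (2025) determine the worst-case mixing time at the threshold up to logarithms, and Galanis et al. (2026) study approximate counting in the surrounding window. Mikulincer & Sohn (2025) allow one negative outlier. Wang (2026) and Guo et al. (2026) go beyond the spectral diameter, and the latter prove $t_{\rm rel}\le1/(1-\lambda_{\max}(T))$ when $\lambda_{\max}(T)<1$, where $T_{ij}=\tanh(\beta J_{ij})$. These criteria cover couplings outside (S), including RBMs with finitely many delocalized patterns strictly below $1/\mu_1$. On the critical Curie–Weiss system the last bound is of order $N$, so it does not yield disorder there.

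**Critical mean-field systems.** Critical fluctuations or relaxation times are known for specific models, including Curie–Weiss (Ellis & Newman, 1978; Ding et al., 2009) and Hopfield networks with finitely many random patterns (Gentz & Löwe, 1999). The bound $\|C\|_F^2\le KN$ is a site-averaged form of the bubble condition for lattice ferromagnets (Aizenman, 1982). Here it requires neither a sign condition nor a geometry.

**Log-concave measures.** The bound on a spectral gap by the harmonic mean of the curvature is due to Veysseire (2010). We borrow its use of the Poincaré inequality inside Bochner's identity, which also underlies Klartag (2023). Our additions are the weighted uncertainty inequality and the resulting inequality for $\lambda$ in terms of itself. For the class (2), inequality (3) contains the comparison of the Poincaré constant with the covariance that Kannan et al. (1995) proposed for all log-concave measures. It also identifies that covariance. We use no general result on their problem.

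**Self-consistent approximations.** Replacing a Hessian by its mean is the Hartree approximation of statistical physics, and Opper & Winther (2001) develop a related scheme for a given coupling. The relation between $s_i$ and $a_i^\top M^{-1}a_i$ parallels the equation for the position of Lewis (1978) for subspaces of $L_4$.

## 6 Conclusion

Under the closed spectral condition, the fluctuations of the local fields supply the curvature that the coupling lacks. This keeps the fluctuations of the overlap on the scale $N^{-1/2}$. It also determines the covariance and the relaxation time of each system up to universal factors.

Three questions remain. Our constants are not optimized, and we do not know the best one in Theorem 3.1. We make no claim about the integrated autocorrelation times of the faster directions. Finally, we do not know whether Theorems 3.1 and 4.2 have analogues under the condition $\lambda_{\max}(T)\le1$ of Guo et al. (2026), which would cover critical binary RBMs of any rank.

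## A Proofs

### A.1 Organization of the proofs

The proofs follow the order of their dependence. Appendix A.2 proves Theorem 4.1, and Appendix A.3 transfers it to the spins. Appendix A.4 obtains Gaussian tails from the covariance bound. Appendix A.5 uses these tails to go beyond the threshold.

Besides textbook inequalities and spectral theory, we use three published results.

**(T1)** (Carbery & Wright, 2001; Borell, 1974.) If $Y\not\equiv0$ is an affine function of a log-concave random vector, then for all $u>0$,

$$\mathbb P(|Y|\le u\|Y\|_2)\le Ku,\qquad\mathbb P\big(|Y-\mathbb EY|>u\sqrt{\operatorname{Var}Y}\big)\le Ke^{-cu}.$$

In particular, $\|Y\|_{10}\le K\|Y\|_2$.

**(T2)** (Brascamp & Lieb, 1976.) If $\nu\propto e^{-V}$ with $V$ smooth and $\nabla^2V\succ0$, then $\operatorname{Var}_\nu f\le\mathbb E_\nu[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ for smooth $f\in L^2(\nu)$.

**(T3)** (Bobkov & Ledoux, 2000; Cordero-Erausquin, 2017.) If $\nu\propto e^{-V}$ with $V$ smooth and convex, then every probability measure $\nu'$ satisfies

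$$\inf\mathbb E\big[V(z')-V(z)-\nabla V(z)^\top(z'-z)\big]\le\mathrm{KL}(\nu'\|\nu),$$

where the infimum is over couplings of $z\sim\nu$ and $z'\sim\nu'$.

### A.2 The averaged Hessian: proof of Theorem 4.1

Expectations in this subsection are under $\nu$. Discard the indices with $a_i=0$. The others have $s_i>0$, so $M\succ0$. The statement is invariant under linear changes of $z$, so we assume $M=I$.

Integration by parts gives $\mathbb E\nabla V=0$, $\mathbb E[\nabla V\nabla V^\top]=I$ and $\mathbb E[f\nabla V]=\mathbb E\nabla f$. Bessel's inequality then gives the left side of (3).

*Step 1: the potentials $U_i=\tanh^2(y_i)/s_i$.* By (T1), $|y_i|\ge c\|y_i\|_2$ with probability at least $1/2$. Hence

$$s_i\asymp\min\{1,\mathbb Ey_i^2\}.\tag{4}$$

For $u\le1/4$, the event $U_i\le u$ implies $|y_i|\le2\sqrt{us_i}\le2\sqrt u\,\|y_i\|_2$. Its probability is therefore at most $K\sqrt u$. Also $U_i\le\min\{1,y_i^2\}/s_i$. With (T1) and (4), these two facts give

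$$\mathbb EU_i^{-3/8}\le K,\qquad\mathbb EU_i^5\le K.\tag{5}$$

There is a universal $K_0\ge1$ such that

$$|a_i|^2\le K_0^2s_i.\tag{6}$$

Indeed, if $\mathbb Ey_i^2\le1$, then $|a_i|^2\le\operatorname{Var}y_i\le Ks_i$ by the left side of (3). Otherwise $s_i\ge c$, while $M=I$ gives $s_i|a_i|^2\le1$. This proves the assertion about $a_i^\top M^{-1}a_i$.

*Step 2: reduction to one potential.* Let $H=-\Delta+\nabla V\cdot\nabla$ on $L^2(\nu)$. The function $V$ is a positive definite quadratic plus a smooth function with bounded first and second derivatives. Thus $H$ is unitarily equivalent to a Schrödinger operator whose potential $|\nabla V|^2/4-\Delta V/2$ tends to infinity. Its spectrum is discrete, and $C_c^\infty$ is a core.

Let $\lambda>0$ be the first nonzero eigenvalue, with eigenfunction $f$. Linear test functions give $\lambda\le1$. It remains to prove $\lambda\ge c$. Bochner's identity, extended from the core, reads

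$$\lambda\,\mathbb E|\nabla f|^2=\mathbb E\|\nabla^2f\|_F^2+\mathbb E[\nabla f^\top\nabla^2V\,\nabla f].$$

After diagonalizing $\Omega$, we can write

$$I=\sum_kp_ke_ke_k^\top,\qquad\nabla^2V=\sum_kp_kU^{(k)}e_ke_k^\top,\tag{7}$$

with $p_k>0$ and unit vectors $e_k$. Each $U^{(k)}$ is either the constant $1$ or one of the $U_i$. For $f_k=e_k^\top\nabla f$, Bochner's identity becomes

$$\sum_kp_k\,\mathbb E\big[|\nabla f_k|^2+U^{(k)}f_k^2-\lambda f_k^2\big]=0.$$

Some term with $f_k\not\equiv0$ is nonpositive. If its potential is $1$, then $\lambda\ge1$ and we are done. Otherwise, for some $i$, the lowest eigenvalue $\kappa$ of $H+U_i$ is at most $\lambda$.

Fix this $i$ and drop it from $U_i,y_i,a_i,s_i$. Let $g$ be a corresponding eigenfunction, $Hg+Ug=\kappa g$, which is smooth. The Poincaré inequality gives

$$\lambda\,\mathbb Eg^2\ge\mathbb E|\nabla g|^2+\mathbb E[Ug^2]\ge\lambda\operatorname{Var}g+\mathbb E[Ug^2],$$

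and therefore

$$0<\mathbb E[Ug^2]\le\lambda(\mathbb Eg)^2.\tag{8}$$

*Step 3: the curvature across the hyperplane.* Put

$$e=a/|a|,\qquad t=y/|a|,\qquad L=\sqrt s/|a|.$$

Then $z=p+te$, where $p=p(z)$ is the orthogonal projection of $z$ on the hyperplane $\{y=0\}$. Define

$$\omega(z)=\big(e^\top\nabla^2V(z)\,e\big)^{1/2}=\Big(e^\top\Omega e+\sum_j(a_j^\top e)^2\tanh^2y_j\Big)^{1/2}.$$

By (7), $\omega^2$ is a convex combination of the $U^{(k)}$. So (5) gives $\mathbb E\omega^{10}\le K$. Moreover $\omega$ is $K_0$-Lipschitz, because the triangle inequality in $\ell^2$ and (6) give

$$|\omega(z)-\omega(z')|^2\le\sum_j|a_j|^2\big(a_j^\top(z-z')\big)^2\le K_0^2\sum_js_j\big(a_j^\top(z-z')\big)^2\le K_0^2|z-z'|^2.$$

Set

$$\varrho(z)=\frac1{10\,(K_0+\omega(p(z)))}.$$

This function is constant on lines parallel to $e$. It satisfies $\varrho\le1/10$, $|a|\varrho\le1/10$, and $|\nabla\varrho|\le1/10$ almost everywhere.

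*Step 4: an uncertainty inequality.* Fix a line parallel to $e$, and let primes denote derivatives in $t$. For $|t|\le\varrho$ we have $V''=\omega^2\le(\omega(p)+K_0)^2\le\varrho^{-2}$. Let $\phi$ be Lipschitz and supported in $[-\varrho,\varrho]$, and put $u=\phi e^{-V/2}$. Integration by parts and the first Dirichlet eigenvalue of the interval give

$$\int\phi'^2e^{-V}=\int\Big[u'^2+\Big(\frac{V'^2}4-\frac{V''}2\Big)u^2\Big]\ge\Big(\frac{\pi^2}4-\frac12\Big)\varrho^{-2}\int u^2\ge\varrho^{-2}\int\phi^2e^{-V}.$$

Take $\phi=\zeta g$ with $\zeta=\min\{1,(2-2|t|/\varrho)_+\}$. The cutoff equals $1$ on $|t|\le\varrho/2$, and $|\zeta'|\le2/\varrho$. We obtain

$$\varrho^2\int g^2e^{-V}\le2\varrho^4\int g'^2e^{-V}+9\varrho^2\int_{|t|\ge\varrho/2}g^2e^{-V}.$$

On $|t|\ge\varrho/2$ we have $L^2U=\tanh^2(|a|t)/|a|^2\ge\varrho^2/8$. Integration over the lines gives

$$\mathbb E[\varrho^2g^2]\le2\,\mathbb E[\varrho^4|\nabla g|^2]+72L^2\,\mathbb E[Ug^2].\tag{9}$$

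*Step 5: absorbing the gradient.* Test the equation for $g$ against $\varrho^4g$ and drop the nonnegative term containing $U$:

$$\mathbb E[\varrho^4|\nabla g|^2]\le\kappa\,\mathbb E[\varrho^4g^2]+4\,\mathbb E\big[\varrho^3|g|\,|\nabla\varrho|\,|\nabla g|\big].$$

The last term is at most $\frac12\mathbb E[\varrho^4|\nabla g|^2]+8\,\mathbb E[|\nabla\varrho|^2\varrho^2g^2]$. Since $\kappa\le1$, it follows that $\mathbb E[\varrho^4|\nabla g|^2]\le0.18\,\mathbb E[\varrho^2g^2]$. Substitution in (9) yields

$$\mathbb E[\varrho^2g^2]\le113L^2\,\mathbb E[Ug^2].$$

Let $\bar\omega(z)=K_0+\omega(z)$. If $|t|\le1$, the Lipschitz bound gives $\bar\omega^{-1}\le20\varrho$. If $|t|>1$, then $|a|\le K_0$ gives $L^2U\ge c\ge c\,\bar\omega^{-2}$. Consequently $\widetilde U=U+(L\bar\omega)^{-2}$ satisfies $\mathbb E[\widetilde Ug^2]\le K\,\mathbb E[Ug^2]$.

By Cauchy–Schwarz, $(\mathbb Eg)^2\le\mathbb E[1/\widetilde U]\,\mathbb E[\widetilde Ug^2]$. Together with (8), this gives

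$$1\le K\lambda\,\mathbb E[1/\widetilde U].\tag{10}$$

*Step 6: the harmonic mean.* We claim that

$$\mathbb P(|t|<L/2)\le Ke^{-cL\sqrt\lambda}.$$

This is trivial when $L\sqrt\lambda\le4$. Otherwise $\operatorname{Var}t\le1/\lambda\le L^2/16$, while $\mathbb Et^2\ge L^2$ because $s\le\mathbb Ey^2$. Then $|\mathbb Et|\ge3L/4$, and (T1) proves the claim.

On $|t|\ge L/2$ we have $U\ge\tanh^2(\sqrt s/2)/s\ge1/8$. Elsewhere we use $1/\widetilde U\le U^{-1/4}(L\bar\omega)^{3/2}$. Hölder's inequality with exponents $3/2,6,6$ gives

$$\mathbb E[1/\widetilde U]\le8+L^{3/2}\big(\mathbb EU^{-3/8}\big)^{2/3}\big(\mathbb E\bar\omega^9\big)^{1/6}\,\mathbb P(|t|<L/2)^{1/6}\le8+KL^{3/2}e^{-cL\sqrt\lambda}\le K\lambda^{-3/4}.$$

By (10), $1\le K\lambda^{1/4}$. □

**Where each hypothesis enters.** The condition $\Omega\succeq0$ gives log-concavity and the decomposition (7). The zero of $\psi''$ is quadratic. This makes $\omega$ Lipschitz in Step 3, and it keeps the power of $L$ below $2$ in Step 6.

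### A.3 Covariance and relaxation: proofs of Theorem 4.2 and Corollary 4.3

Assume (S). Let $x\sim\mu$ and $z=A^{1/2}x+\mathsf g$, with an independent standard Gaussian vector $\mathsf g$. Put $y=h+A^{1/2}z$. The joint density is proportional to $\exp(-|z|^2/2+x^\top y)$. Given $z$, the spins are therefore independent, with means $m_i=\tanh y_i$ and variances $v_i=1-m_i^2$.

The law $\nu$ of $z$ has potential $|z|^2/2-\sum_i\log\cosh y_i$. Up to a constant, this is (2) with $\Omega=I-A$ and with $a_i$ the $i$-th column of $A^{1/2}$. Write

$$S=\operatorname{diag}(s_i),\qquad D=I-S=\operatorname{diag}(d_i),\qquad M=I-A^{1/2}DA^{1/2},$$

$$G=A^{1/2}M^{-1}A^{1/2},\qquad\Gamma=I-A+S.$$

Theorem 4.1 gives $G_{ii}\le Ks_i$. From $M\succeq A^{1/2}SA^{1/2}$ we get

$$GSG\preceq G,\qquad SGS\preceq S.\tag{11}$$

**Lemma A.1.** *Under (S), for every field:*

*(a) $\operatorname{Cov}(v)\preceq4D$.*

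*(b) $D^{-1}-A\succ0$, its inverse is $D+DGD$, and $D+DGD\preceq C\preceq K(D+DGD)$.*

*(c) $\Gamma\succ0$, $C\preceq K\Gamma^{-1}$, and $\|\Gamma^{-1}\|_F^2\le KN$.*

*Proof.* (a) The gradient of $w^\top v$ is $-2\sum_iw_iv_i\,m_ia_i$, and $\nabla^2V\succeq\sum_i(m_ia_i)(m_ia_i)^\top$. For any matrix $P$, vector $u$ and $\eta>0$, we have $(Pu)^\top(\eta I+PP^\top)^{-1}Pu\le|u|^2$. Apply (T2) to $V+\eta|z|^2/2$ and let $\eta\downarrow0$. This gives

$$\operatorname{Var}(w^\top v)\le4\sum_iw_i^2\,\mathbb Ev_i^2\le4w^\top Dw.$$

(b) The first two assertions follow from $M\succ0$ and the Woodbury identity. We have $C=D+\operatorname{Cov}(m)$, and the gradient of $u^\top m$ is $A^{1/2}\operatorname{diag}(v)u$. So (3) gives

$$DGD\preceq\operatorname{Cov}(m)\preceq K\big(DGD+G\circ\operatorname{Cov}(v)\big),$$

where $\circ$ is the entrywise product. By (a) and the Schur product theorem,

$$G\circ\operatorname{Cov}(v)\preceq4\operatorname{diag}(G_{ii}d_i)\preceq KD.$$

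(c) The diagonal of the first inequality in (11) gives $\sum_jG_{ij}^2s_j\le G_{ii}\le Ks_i$. Rows of $G$ with $s_i=0$ vanish. Summing over the other indices, we obtain

$$\|G\|_F^2\le\sum_{i,j}G_{ij}^2\cdot\frac12\Big(\frac{s_j}{s_i}+\frac{s_i}{s_j}\Big)=\sum_i\frac1{s_i}\sum_jG_{ij}^2s_j\le KN.$$

Let $D'=(I+S)^{-1}$. Since $I-D'\succeq S/2$, we have $I-A^{1/2}D'A^{1/2}\succeq M/2$. The Woodbury identity shows that $\Gamma=D'^{-1}-A$ is positive definite, with $\Gamma^{-1}\preceq D'+2D'GD'$. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\Gamma^{-1}\|_F\le\sqrt N+2\|G\|_F$. Finally $D^{-1}-A\succeq\Gamma$, so (b) gives $C\preceq K\Gamma^{-1}$. □

*Proof of Theorem 4.2(i).* We compare $d_i$ with $\chi_i$. Conditioning reduces the expected variance, so

$$d_i=\mathbb E\operatorname{Var}(x_i\mid z,x_{\setminus i})\le\mathbb E\operatorname{Var}(x_i\mid x_{\setminus i})=\chi_i.$$

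We can write $y_i=\ell_i+\alpha_ix_i+\sqrt{\alpha_i}\,\mathsf g_i'$, where $0\le\alpha_i\le1$ and $\mathsf g_i'$ is a standard Gaussian independent of $x$. The inequality $\operatorname{sech}^2(\ell+u)\ge e^{-2|u|}\operatorname{sech}^2\ell$ gives $d_i\ge c\chi_i$.

Next, $s_i\ge1-\chi_i$, and $s_i\ge c\alpha_i$ by (4). Since $\tanh$ is $1$-Lipschitz, $s_i\le2(1-\chi_i)+4\alpha_i$. Therefore

$$s_i\asymp\alpha_i+1-\chi_i\asymp\alpha_i\chi_i+1-\chi_i.$$

As $I-A\succeq0$, we conclude that

$$X^{-1}-\beta J=I-A+\operatorname{diag}\Big(\frac{\alpha_i\chi_i+1-\chi_i}{\chi_i}\Big)\asymp I-A+\operatorname{diag}\Big(\frac{s_i}{d_i}\Big)=D^{-1}-A.$$

Lemma A.1(b) now gives (i) and $\vartheta_1<1$. □

*Proof of Theorem 4.2(ii).* For an observable $f$, let $F(z)=\mathbb E[f\mid z]$. Then $\nabla F=A^{1/2}w$ with $w_i=\operatorname{Cov}(f,x_i\mid z)$. Bessel's inequality gives $|w|^2\le\operatorname{Var}(f\mid z)$. The Efron–Stein inequality gives

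$$\mathbb E\operatorname{Var}(f\mid z)\le\sum_i\mathbb E\operatorname{Var}(f\mid z,x_{\setminus i})\le\mathcal E(f).$$

By (3),

$$\operatorname{Var}f\le\mathbb E\operatorname{Var}(f\mid z)+K\,\mathbb E[w^\top Gw]\le(1+K\|G\|_{\rm op})\,\mathcal E(f).$$

Since $D+S=I$, (11) and Lemma A.1(b) give $G\preceq2DGD+2SGS\preceq2C+2I$.

Linear observables satisfy $\mathcal E(u^\top x)=u^\top Xu$. Also $X\preceq I$ and $C_{ii}\ge\chi_i$. Altogether,

$$\max\{1,\|C\|_{\rm op}\}\le\|X^{-1/2}CX^{-1/2}\|_{\rm op}\le t_{\rm rel}\le K(1+\|C\|_{\rm op}).$$

By (i), the second quantity is comparable to $1/(1-\vartheta_1)$. □

*Proof of Corollary 4.3.* By symmetry, $S=sI$ for some $s\in(0,1)$, and $G=A(I-A+sA)^{-1}$ has constant diagonal. Define the decreasing function

$$\Phi(u)=\frac1N\sum_k\frac{\theta_k}{1-\theta_k+u}.$$

Since $1-\theta+s\theta\asymp1-\theta+s$ for $\theta\in[0,1]$, we have $G_{ii}\asymp\Phi(s)$.

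At zero field $\mathbb Ey_i=0$, so Theorem 4.1 gives $s\le\mathbb Ey_i^2\le KG_{ii}\le Ks$. Hence $s\asymp\Phi(s)$, and monotonicity gives $s\asymp s_*$. Also $\mathbb Ey_i^2\le K$ implies $1-s\ge c$. Thus $D^{-1}-A\asymp(1+s_*)I-A$. Lemma A.1(b) and Theorem 4.2(ii) finish the proof, since $s_*\le1$. □

### A.4 Disorder: proof of Theorem 3.1

The Frobenius bound follows from Lemma A.1(c). For the tail we integrate covariances along a path of fields, as in Chen & Eldan (2025). The difficulty here is that $\Gamma$ changes along the path.

**Lemma A.2.** *Assume (S). There is a universal $K_1\ge1$ such that, for all $\xi\in\mathbb R^N$ and $\eta\in[0,1]$,*

$$\log\mathbb E\,e^{\xi^\top(x-\bar m)}\le\tfrac{K_1}2\,\xi^\top(\Gamma+\eta I)^{-1}\xi+\eta^2N.$$

*Proof.* For $u\in[0,1]$, let $\bar m(u)$, $s(u)$, $C_u$ and $\Gamma_u$ refer to the field $h+u\xi$. Primes denote derivatives in $u$, so $\bar m'=C_u\xi$. Put

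$$\delta=\bar m(1)-\bar m(0),\qquad P=\xi^\top\delta=\int_0^1\xi^\top C_u\xi\,du.$$

The logarithm in the statement equals $\int_0^1\xi^\top(\bar m(u)-\bar m(0))\,du$, which is at most $P$.

*Step 1: two integral bounds.* Lemma A.1(c) gives $C_u\Gamma_uC_u\preceq KC_u$. Hence

$$\int_0^1\bar m'^\top\Gamma_u\bar m'\,du\le KP.\tag{12}$$

Changing the field tilts the joint law of $(x,z)$ by $e^{u\xi^\top x}$ and shifts $y$ by $u\xi$. For every vector $w$, therefore,

$$w^\top s'(u)=-\operatorname{Cov}_u(w^\top v,\xi^\top x)+\sum_iw_i\xi_i\,\mathbb E_u[2m_iv_i].$$

By Lemma A.1(a) and $|2m_iv_i|\le1$, we have $|s'(u)|\le2(\xi^\top C_u\xi)^{1/2}+|\xi|$. The total variations $\Delta_i=\int_0^1|s_i'(u)|\,du$ thus satisfy

$$\sum_i\Delta_i^2\le8P+2|\xi|^2.\tag{13}$$

*Step 2: the displacement of the mean.* Write $s_i=s_i(0)$. Jensen's inequality gives $\bar m_i(u)^2\le s_i(u)\le s_i+\Delta_i$, so $\delta_i^2\le4(s_i+\Delta_i)$.

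If $\Delta_i\le s_i/2$, then $s_i(u)\ge s_i/2$ throughout, and

$$s_i\delta_i^2+\delta_i^4\le7s_i\delta_i^2\le14\int_0^1s_i(u)\,\bar m_i'(u)^2\,du.$$

Otherwise $s_i<2\Delta_i$, and $s_i\delta_i^2+\delta_i^4\le168\Delta_i^2$. Finally, $\delta^\top(I-A)\delta\le\int_0^1\bar m'^\top(I-A)\bar m'\,du$. With (12) and (13), we obtain a universal $K_2\ge1$ such that

$$\delta^\top\Gamma\delta+\sum_i\delta_i^4\le K_2(P+|\xi|^2).$$

*Step 3: conclusion.* Let $Q=\Gamma+\eta I$. Since $\eta\delta_i^2\le\delta_i^4+\eta^2$, Step 2 gives $\delta^\top Q\delta\le K_2(P+|\xi|^2)+\eta^2N$. Therefore

$$2P\le K_2\,\xi^\top Q^{-1}\xi+K_2^{-1}\delta^\top Q\delta\le K_2\,\xi^\top Q^{-1}\xi+P+|\xi|^2+\eta^2N.$$

As $Q\preceq3I$, the lemma holds with $K_1=2(K_2+3)$. □

*Proof of the tail bound.* Let $\tilde x=x-\bar m$ and $\tilde x'=x'-\bar m$ for two independent samples. Suppose first that $|t|\le1/(2K_1)$, and set $\eta=2K_1|t|$. Let $Z,Z'$ be independent centered Gaussian vectors with covariance $\Sigma=K_1(\Gamma+\eta I)^{-1}$, independent of $x,x'$. Apply Lemma A.2 to $x$ given $x'$, and then to $x'$ given $Z$:

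$$\mathbb E\,e^{t\tilde x^\top\tilde x'}\le e^{\eta^2N}\,\mathbb E\,e^{tZ^\top\tilde x'}\le e^{2\eta^2N}\,\mathbb E\,e^{tZ^\top Z'}=e^{2\eta^2N}\det(I-t^2\Sigma^2)^{-1/2}.$$

Here $t^2\Sigma^2\preceq I/4$ and $\operatorname{tr}\Sigma^2\le K_1^2\|\Gamma^{-1}\|_F^2\le KN$. The right side is thus at most $e^{Kt^2N}$. For $|t|>1/(2K_1)$, the same bound follows from $|\tilde x^\top\tilde x'|\le4N$.

Next, $\Gamma\succeq\operatorname{diag}(\bar m_i^2)\succeq\bar m\bar m^\top/N$, so $\bar m^\top\Gamma^{-1}\bar m\le N$. Lemma A.2 with $\eta=0$ gives $\mathbb E\,e^{t\bar m^\top\tilde x}\le e^{Kt^2N}$. Since

$$N(q-\mathbb Eq)=\tilde x^\top\tilde x'+\bar m^\top\tilde x+\bar m^\top\tilde x',$$

Hölder's inequality gives $\mathbb E\,e^{tN(q-\mathbb Eq)}\le e^{Kt^2N}$ for all real $t$. Chernoff's bound completes the proof. □

Integrating the tail, we obtain a universal $c_0>0$ such that

$$\mathbb E\,e^{c_0Nq^2}\le2\qquad\text{under (S) with }h=0.\tag{14}$$

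### A.5 Beyond the threshold: proofs of Theorem 3.2 and its corollaries

**Lemma A.3.** *Let $\mu^0\propto e^{x^\top Ax/2}$ with $0\preceq A\preceq I$. Every probability measure $\mu'$ on $\{\pm1\}^N$ satisfies*

$$\mathbb E_{\mu'}[x^\top Ax]-\mathbb E_{\mu^0}[x^\top Ax]\le10\sqrt{N\,\mathrm{KL}(\mu'\|\mu^0)}.$$

*Proof.* Let $\nu$ and $\nu'$ be the laws of $A^{1/2}x+\mathsf g$ under $\mu^0$ and $\mu'$. By data processing, $\mathrm{KL}(\nu'\|\nu)\le\mathrm{KL}(\mu'\|\mu^0)$. For $z\sim\nu$ and $z'\sim\nu'$, the left side of the claim equals $\mathbb E|z'|^2-\mathbb E|z|^2$. Both second moments are at most $2N$.

Fix a coupling. Put $\delta=z'-z$, $\bar z=(z+z')/2$, $\bar y_i=a_i^\top\bar z$ and $\Omega=I-A$. Define

$$\mathcal D=\delta^\top\Omega\delta+\sum_i(a_i^\top\delta)^2\tanh^2\bar y_i.$$

On one half of the segment from $a_i^\top z$ to $a_i^\top z'$, the absolute value is at least $|\bar y_i|$. Taylor's formula with integral remainder therefore gives

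$$V(z')-V(z)-\nabla V(z)^\top\delta\ge\mathcal D/8.$$

By Cauchy–Schwarz and $y^2\le(1+y^2)\tanh^2y$,

$$|z'|^2-|z|^2=2\delta^\top\Omega\bar z+2\sum_i(a_i^\top\delta)\,\bar y_i\le2\sqrt{\mathcal D}\,\sqrt{|\bar z|^2+N}.$$

The expectation is at most $2\sqrt{3N\,\mathbb E\mathcal D}$. Taking the infimum over couplings and applying (T3) proves the claim, since $2\sqrt{24}<10$. □

*Proof of Theorem 3.2.* Put $\varepsilon=(\lambda_{\max}(B)-1)_+$ and $A=B_+/(1+\varepsilon)$. Then $0\preceq A\preceq I$ and $B-A=\varepsilon A-B_-$. Let $\mu^0$ be as in Lemma A.3, and write $\mathcal H=\mathrm{KL}(\mu\|\mu^0)$. We have

$$\mathcal H\le\mathcal H+\mathrm{KL}(\mu^0\|\mu)=\tfrac12(\mathbb E_\mu-\mathbb E_{\mu^0})\big[x^\top(\varepsilon A-B_-)x\big]\le5\varepsilon\sqrt{N\mathcal H}+\tfrac12\mathbb E_{\mu^0}[x^\top B_-x].$$

A unit vector $u$ in the range of $B_-$ satisfies $Au=0$. The matrix $\Gamma$ of $\mu^0$ then obeys $\Gamma\succeq I-A\succeq uu^\top$, so $u^\top\Gamma^{-1}u\le1$. By Lemma A.1(c), the last expectation is at most $K\operatorname{tr}B_-$. It follows that

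$$\mathcal H\le K(\varepsilon^2N+\operatorname{tr}B_-).$$

The Gibbs variational inequality for two replicas, together with (14), gives

$$c_0N\,\mathbb E_{\mu\otimes\mu}[q^2]\le2\mathcal H+\log\mathbb E_{\mu^0\otimes\mu^0}\,e^{c_0Nq^2}\le2\mathcal H+\log2.\qquad\square$$

*Proof of Corollary 3.3.* For the upper bound, take $B=\beta(J-\lambda_NI)$ and use $q^2\le1$. The lower bound $1/N$ holds for every coupling.

For $\theta>1$, take $\beta J=\frac\theta N(\mathbf 1\mathbf 1^\top-I)$. The mixture representation of Appendix A.3 needs only $A\succeq0$, and we apply it with $A=\frac\theta N\mathbf 1\mathbf 1^\top$. All $y_i$ equal a single variable $y$, with density proportional to $e^{-Ny^2/(2\theta)}\cosh^Ny$.

Since $\tanh y\ge y-y^3/3$ for $y\ge0$, this even density is nondecreasing on $[0,y_0]$, where $y_0^2=3(1-1/\theta)$. Hence $\mathbb P(|y|\ge y_0/2)\ge1/2$. For $i\ne j$,

$$C_{ij}=\mathbb E\tanh^2y\ge c\min\{1,\theta-1\}.$$

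The lower bound follows from $\mathbb E[q^2]=\|C\|_F^2/N^2$. □

*Proof of Corollary 3.4.* The claim is trivial if $\beta\mu_1>2$. Otherwise take $B=\beta(J+\mu_{r+1}I)$ in Theorem 3.2. Its top eigenvalue is $\beta(\mu_1+\mu_{r+1})$, and $\operatorname{tr}B_-\le r\beta\mu_1\le2r$. □

*Proof of Corollary 3.5.* We use the standard second-moment computation for the Sherrington–Kirkpatrick model (see Aizenman et al., 1987). Let

$$Y=\mathbb E_\mu\exp\Big(\frac b{\sqrt N}\sum_{i<j}g_{ij}x_ix_j-\frac{b^2(N-1)}4\Big),$$

and let $R$ be the value of $N\,\mathbb E[q^2]$ in the perturbed system. Gaussian integration gives $\mathbb E_gY=1$ and

$$\mathbb E_gY^2=\mathbb E_{\mu\otimes\mu}\,e^{b^2(Nq^2-1)/2},\qquad\mathbb E_g[Y^2R]=\mathbb E_{\mu\otimes\mu}\big[Nq^2e^{b^2(Nq^2-1)/2}\big].$$

For $b^2\le c_0$, (14) bounds these by $2^{b^2/(2c_0)}$ and $K$, respectively. For $b_0$ small enough, Chebyshev's inequality gives $\mathbb P(Y<1/2)\le0.005$. Markov's inequality gives $\mathbb P(Y^2R>200K)\le0.005$. Outside these two events, $R\le800K$. □
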